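\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Layer-wise Spectral Bias through Integration by Parts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Neural Tangent Kernel is a sum of one kernel per layer, and the spectra of these kernels show which layer learns which frequencies. For two-layer networks on the sphere, the main theorem of Dandi and Jacot states that the degree-$k$ power series coefficients of the two kernels have ratio $k^2$. Its corollaries bound the ratio of eigenvalues below by the same factor. The factor $k^2$ is incorrect, because of a normalization error, and the correct factor is $k$. We give a short, self-contained proof of the corrected theorem and corollaries for the same activation functions, and show that $k$ is optimal in every degree and dimension. The proof uses neither Hermite expansions nor Schoenberg's theorem. One integration by parts around a circle turns the eigenvalue inequality into an exact identity, whose remainder is the expectation of a square.
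\end{abstract}

\section{Introduction}

Neural networks trained by gradient descent tend to fit low frequencies first \citep{rahaman}. For wide networks this can be read from the spectrum of the Neural Tangent Kernel (NTK) of \citet{jacot}. \citet{dandi} asked how the work at each frequency is shared among the layers, and found that the first layer is favoured at high frequencies.

Their main result concerns two-layer networks and consists of their Theorem~2 with its Corollaries~1 and~2. It compares the first layer with the second in three ways at each degree $k$: by power series coefficients, by Gegenbauer components, and by the decrease in cost along a spherical harmonic. The first ratio is stated to equal $k^2$, and the other two to be at least $k^2$.

As printed, these statements are false. For the activation $\sigma(t)=t^2$ and unit inputs with inner product $u$, the first layer has kernel $4u^2$ and the second has kernel $1+2u^2$. All three ratios at degree two are therefore $2$. We prove all three statements with $k$ in place of $k^2$, without further assumptions. Section~\ref{sec:examples} locates the error and shows that no larger factor is possible. The qualitative conclusion of Dandi and Jacot stands.

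The proof has two steps. First, if $h(u)$ is the kernel of the second layer, then the kernel of the first is $uh'(u)$. This known fact follows from the heat equation and gives the ratio of power series coefficients. Second, the degree-$k$ eigenvalues satisfy
\[
\lambda_k(uh')=k\,\lambda_k(h)+\lambda_{k+1}(h').
\]
The last term is nonnegative because $h'$ is itself a positive semidefinite kernel. The second step is our main simplification. All harmonics of degree $k$ share one eigenvalue, so we may compute it on $(x_1+ix_2)^k$ alone, and there the identity takes one line.

\section{Setup and Notation}

Let $d\ge2$, and let $x,y$ be independent and uniform on $\mathbb S^{d-1}$ unless they are declared fixed. The network is $f(x)=m^{-1/2}\sum_{j=1}^m v_j\sigma(\ip{w_j}{x})$, with independent standard Gaussian parameters.

We assume that $\sigma$ is locally absolutely continuous and that $\sigma,\sigma'\in L^2(\gamma)$, where $\gamma$ is the standard Gaussian measure. This is the hypothesis of \citet{dandi} that $\sigma$ and $\sigma'$ have Hermite expansions; absolute continuity is implicit in their integration by parts. It includes ReLU.

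For $\xi\in L^2(\gamma)$ and $u\in[-1,1]$, put
\[
K_\xi(u)=\E[\xi(S)\xi(T)],
\]
where $S,T$ are jointly Gaussian with mean $0$, variance $1$ and correlation $u$. By Cauchy--Schwarz, $K_\xi$ is bounded. A spherical harmonic of degree $k$ is a harmonic polynomial that is homogeneous of degree $k$, restricted to the sphere. Complex coefficients are allowed.

\section{Preliminaries: Neural Tangent Kernel}

The kernel of a layer is the inner product of the gradients of $f(x)$ and $f(y)$ with respect to that layer's parameters. As $m\to\infty$, the kernels of the first and second layers tend to
\[
\ip xy\,\E_w[\sigma'(\ip wx)\sigma'(\ip wy)]
\qquad\text{and}\qquad
\E_w[\sigma(\ip wx)\sigma(\ip wy)],
\]
where $w\sim\mathcal N(0,I_d)$. Numbering the layers from zero and writing $u=\ip xy$, these are
\begin{equation}\label{eq:kernels}
\kappa^{(0)}(u)=uK_{\sigma'}(u),\qquad \kappa^{(1)}(u)=K_\sigma(u).
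\end{equation}

\section{Related Work}

The identity $K_\sigma'=K_{\sigma'}$ is a case of the theorem of \citet{price}; see \citet{voigtlaender} for a rigorous version for tempered distributions. \citet[Lemma~11]{daniely} obtained it from Hermite expansions, and \citet{han} treat inputs off the sphere. \citet{simon} write the two-layer NTK as $(1+u\partial_u)K_\sigma$. Their power series, like that of \citet{murray}, already contains the correct factor $k$, so we do not claim that factor as new. Our first step uses the classical equation of \citet{plackett} for the Gaussian density, together with the standard bound on the Mehler kernel at complex correlation.

The simplest route we know in the literature to the eigenvalue inequality is that of \citet{dandi}, with the power series taken from the works above. It uses the completeness of the Hermite polynomials and their correlation formula to obtain a series with nonnegative coefficients. It then expands each monomial in Gegenbauer polynomials. The signs in this second expansion come from \citet{schoenberg}, or from the explicit formula of \citet{azevedo}. Finally it integrates term by term, compares two infinite sums, and applies the Funk--Hecke formula.

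Of these ingredients we keep only the Funk--Hecke formula, and we include its classical proof \citep{muller}. Our proof of the eigenvalue inequality involves no infinite series. Equation~\eqref{eq:eig} below is a form of Laplace's integral for Gegenbauer polynomials, and Lemma~\ref{lem:circle} can also be extracted from their classical recurrences. Our contribution is its direct derivation and its use to compare layers, which we have not seen elsewhere.

\section{Analysis}\label{sec:analysis}

\subsection{Ratio of Decrements}

Suppose that the functional derivative of the cost is a real function $g$ on the sphere. Under gradient flow, layer $\ell$ lowers the cost at the rate
\[
D^{(\ell)}(g)=\E_{x,y}\big[g(x)\,\kappa^{(\ell)}(\ip xy)\,g(y)\big],
\]
called its decrement. For a kernel $K_\xi$ and bounded $g$, Fubini's theorem writes this quadratic form as the expectation of a square:
\begin{equation}\label{eq:square}
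\E_{x,y}\big[g(x)K_\xi(\ip xy)g(y)\big]
=\E_w\Big[\big(\E_x[g(x)\xi(\ip wx)]\big)^2\Big]\ge0 .
\end{equation}

\subsection{Relation to Mercer Decomposition}

Fix a unit vector $y$ and a spherical harmonic $Y$ of degree $k$. Average $Y$ over the orthogonal maps that fix $y$. The result is a harmonic polynomial of the form $\sum_j b_jt^{k-2j}r^{2j}$, where $t=\ip xy$, $r=\|x-ty\|$ and $b_0=Y(y)$. Laplace's equation reads
\[
(2j+2)(2j+d-1)\,b_{j+1}=-(k-2j)(k-2j-1)\,b_j ,
\]
so $b_0$ determines every $b_j$. On the sphere the average is therefore $Y(y)P_k(\ip xy)$, with $P_k$ depending only on $k$ and $d$. This is the usual construction of the Gegenbauer polynomial with $P_k(1)=1$.

The maps we averaged over preserve $\ip xy$ and the law of $x$. Hence, for bounded measurable $h$, we obtain the Funk--Hecke formula
\begin{equation}\label{eq:fh}
\E_x[h(\ip xy)Y(x)]=\lambda_k(h)\,Y(y),
\qquad \lambda_k(h):=\E[h(x_1)P_k(x_1)].
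\end{equation}
The Gegenbauer component of $h$ is $\lambda_k(h)/\E[P_k(x_1)^2]$. For a real harmonic $g$ of degree $k$, the decrement is $D^{(\ell)}(g)=\lambda_k(\kappa^{(\ell)})\,\E[g^2]$. So Gegenbauer components, eigenvalues and decrements all give the same ratio between layers.

\subsection{Two layer Network}

For $-1<u<1$ we have $K_\sigma(u)=\iint\sigma(s)\sigma(t)\,p_u(s,t)\,ds\,dt$, where
\[
p_u(s,t)=\frac1{2\pi\sqrt{1-u^2}}
\exp\Big(-\frac{a^2}{2(1+u)}-\frac{b^2}{2(1-u)}\Big),
\qquad a=\frac{s+t}{\sqrt2},\quad b=\frac{s-t}{\sqrt2}.
\]
This is a product of heat kernels at times $1+u$ and $1-u$, so
$\partial_up_u=\frac12(\partial_a^2-\partial_b^2)p_u=\partial_s\partial_tp_u$. Integrating by parts in $s$ and in $t$ gives
\begin{equation}\label{eq:price}
K_\sigma'(u)=\iint\sigma(s)\sigma(t)\,\partial_s\partial_tp_u\,ds\,dt
=\iint\sigma'(s)\sigma'(t)\,p_u\,ds\,dt=K_{\sigma'}(u).
\end{equation}

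One estimate justifies this computation and shows that $K_\sigma$ has a power series. For complex $|u|<1$ we have $\operatorname{Re}\frac1{1\pm u}>\frac12$. Hence, uniformly on each compact subset of the unit disc, $p_u$ and its derivatives of order at most two are $O(e^{-c(s^2+t^2)})$ for some $c>\frac14$. For such $c$, both $\sigma(s)e^{-cs^2}$ and $\sigma'(s)e^{-cs^2}$ are integrable, by Cauchy--Schwarz. So the integral defining $K_\sigma$ is holomorphic in the disc and may be differentiated under the integral sign. There are no boundary terms in \eqref{eq:price}, because an integrable, locally absolutely continuous function with integrable derivative vanishes at $\pm\infty$.

By \eqref{eq:kernels} and \eqref{eq:price}, $\kappa^{(0)}=u\,\frac{d}{du}\kappa^{(1)}$. Since $u\frac d{du}u^k=ku^k$, this proves the corrected form of Theorem~2 of \citet{dandi}.

\begin{thm}\label{thm:main}
Let $\sigma$ be locally absolutely continuous with $\sigma,\sigma'\in L^2(\gamma)$. On $(-1,1)$ the two kernels have convergent expansions
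\[
\kappa^{(1)}(u)=\sum_{k\ge0}c_ku^k,\qquad
\kappa^{(0)}(u)=\sum_{k\ge0}k\,c_ku^k .
\]
In particular, the ratio of the degree-$k$ coefficients is $k$ whenever $c_k\neq0$.
\end{thm}

\subsection{Conversion to Eigenvalues}

Put $z=x_1+ix_2=\rho e^{i\theta}$. The polynomial $z^k$ is harmonic and equals $1$ at $(1,0,\dots,0)$. Taking this polynomial and this point in \eqref{eq:fh} gives
\begin{equation}\label{eq:eig}
\lambda_k(h)=\E[h(x_1)z^k].
\end{equation}

Let $h$ have a bounded continuous derivative on $(-1,1)$. The event $x_1=\pm1$ has probability zero, so we may take $h$ to be Lipschitz on $[-1,1]$. Given $\rho$, the angle $\theta$ is uniform, and $h(x_1)z^k$ is a periodic Lipschitz function of $\theta$. Its derivative therefore has mean zero. Since $\partial_\theta z=iz$ and $\partial_\theta x_1=-x_2=i(z-x_1)$,
\[
0=\frac1i\,\E\big[\partial_\theta\big(h(x_1)z^k\big)\big]
=\E[h'(x_1)z^{k+1}]-\E[x_1h'(x_1)z^k]+k\,\E[h(x_1)z^k].
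\]
By \eqref{eq:eig}, each of the three expectations is an eigenvalue. We have proved:

\begin{lemma}\label{lem:circle}
If $h$ has a bounded continuous derivative on $(-1,1)$, then for every $k\ge0$,
\[
\lambda_k(uh')=k\,\lambda_k(h)+\lambda_{k+1}(h').
\]
\end{lemma}

\subsection{Relation to the NTK's Spectrum}

Take $h=K_\sigma=\kappa^{(1)}$. By \eqref{eq:price}, $h'=K_{\sigma'}$ is bounded and continuous on $(-1,1)$, and $uh'=\kappa^{(0)}$. Equation~\eqref{eq:square} with $g=\operatorname{Re}z^{k+1}$ shows that $\lambda_{k+1}(K_{\sigma'})\ge0$. Lemma~\ref{lem:circle} now gives the corrected Corollaries~1 and~2 of \citet{dandi}, with an exact remainder.

\begin{cor}\label{cor:main}
Under the assumptions of Theorem~\ref{thm:main}, for every $d\ge2$ and $k\ge0$,
\[
\lambda_k(\kappa^{(0)})=k\,\lambda_k(\kappa^{(1)})+\lambda_{k+1}(K_{\sigma'})
\ \ge\ k\,\lambda_k(\kappa^{(1)}).
\]
The same inequality holds for the degree-$k$ Gegenbauer components, and $D^{(0)}(g)\ge k\,D^{(1)}(g)$ for every real spherical harmonic $g$ of degree $k$.
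\end{cor}

This completes the proof of the main result.

\section{Examples}\label{sec:examples}

We test the bound on two families of activations. Averaging over $\theta$ in \eqref{eq:eig} gives
\begin{equation}\label{eq:monomial}
\lambda_k(u^{k+2j})=2^{-k-2j}\binom{k+2j}{j}\,\E[\rho^{2k+2j}]>0\qquad(j\ge0),
\end{equation}
and $\lambda_k(u^n)=0$ for all other $n\ge0$.

\subsection{Monomial Activations}

Let $\sigma(t)=t^k$ with $k\ge1$. Applying \eqref{eq:price} $k$ times gives $K_\sigma^{(k)}=(k!)^2$. So $K_\sigma$ is a polynomial with leading term $k!\,u^k$, and $K_{\sigma'}$ has degree $k-1$. It follows that $\lambda_k(\kappa^{(1)})>0$ and $\lambda_{k+1}(K_{\sigma'})=0$. The eigenvalue ratio is exactly $k$, in every dimension. Thus Corollary~\ref{cor:main} is optimal, and the factor $k^2$ fails for every $k\ge2$.

The extra factor in \citet{dandi} comes from mixing two normalizations. Their relation $a'_{k-1}=ka_k$ between the Hermite coefficients of $\sigma'$ and $\sigma$ holds for monic polynomials $H_k$. Their formula $\E[H_k(S)H_k(T)]=u^k$ holds for orthonormal ones; for monic ones the value is $k!\,u^k$. With the factorials restored, their ratio is $(k-1)!\,(ka_k)^2/(k!\,a_k^2)=k$.

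\subsection{Exponential Activation}

Nor does a quadratic bound hold in general for a fixed activation and large $k$. For $\sigma(t)=e^t$ we have $K_\sigma=K_{\sigma'}=e^{1+u}$, and \eqref{eq:monomial} gives
\[
\lambda_k(K_\sigma)=e\sum_{j\ge0}\frac{\E[\rho^{2k+2j}]}{2^{k+2j}\,j!\,(k+j)!}.
\]
Since $\rho\le1$, comparing terms shows that $\lambda_{k+1}(K_\sigma)\le\lambda_k(K_\sigma)/(2k+2)$. By Corollary~\ref{cor:main}, the eigenvalue ratio lies between $k$ and $k+\frac1{2k+2}$ for all $k$ and $d$.

\section{Future Work and Limitations}

The results concern infinite-width kernels of networks without biases, and the eigenvalue identity relies on uniform inputs on the sphere. They do not address feature learning. Dandi and Jacot leave deeper networks to future work, because products and compositions of power series are hard to handle. Lemma~\ref{lem:circle} needs only a derivative, and the Supplementary Material uses the chain rule to compare the first and last layers at any depth. We do not determine the ratios between intermediate layers.

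\begin{thebibliography}{99}

\bibitem[Azevedo and Menegatto(2015)]{azevedo}
D.~Azevedo and V.~A. Menegatto. Eigenvalues of dot-product kernels on the sphere. \emph{Proceeding Series of the Brazilian Society of Computational and Applied Mathematics}, 3(1), 2015.

\bibitem[Dandi and Jacot(2021)]{dandi}
Y.~Dandi and A.~Jacot. Understanding layer-wise contributions in deep neural networks through spectral analysis. arXiv:2111.03972, 2021.

\bibitem[Daniely et~al.(2016)]{daniely}
A.~Daniely, R.~Frostig, and Y.~Singer. Toward deeper understanding of neural networks: The power of initialization and a dual view on expressivity. \emph{NeurIPS}, 2016. arXiv:1602.05897.

\bibitem[Han et~al.(2022)]{han}
I.~Han, A.~Zandieh, J.~Lee, R.~Novak, L.~Xiao, and A.~Karbasi. Fast neural kernel embeddings for general activations. \emph{NeurIPS}, 2022. arXiv:2209.04121.

\bibitem[Jacot et~al.(2018)]{jacot}
A.~Jacot, F.~Gabriel, and C.~Hongler. Neural tangent kernel: Convergence and generalization in neural networks. \emph{NeurIPS}, 2018.

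\bibitem[M\"uller(1966)]{muller}
C.~M\"uller. \emph{Spherical Harmonics}. Lecture Notes in Mathematics 17. Springer, 1966.

\bibitem[Murray et~al.(2023)]{murray}
M.~Murray, H.~Jin, B.~Bowman, and G.~Mont\'ufar. Characterizing the spectrum of the NTK via a power series expansion. \emph{ICLR}, 2023. arXiv:2211.07844.

\bibitem[Plackett(1954)]{plackett}
R.~L. Plackett. A reduction formula for normal multivariate integrals. \emph{Biometrika}, 41:351--360, 1954.

\bibitem[Price(1958)]{price}
R.~Price. A useful theorem for nonlinear devices having Gaussian inputs. \emph{IRE Transactions on Information Theory}, 4(2):69--72, 1958.

\bibitem[Rahaman et~al.(2019)]{rahaman}
N.~Rahaman, A.~Baratin, D.~Arpit, F.~Draxler, M.~Lin, F.~A. Hamprecht, Y.~Bengio, and A.~Courville. On the spectral bias of neural networks. \emph{ICML}, 2019. arXiv:1806.08734.

\bibitem[Schoenberg(1942)]{schoenberg}
I.~J. Schoenberg. Positive definite functions on spheres. \emph{Duke Mathematical Journal}, 9:96--108, 1942.

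\bibitem[Simon et~al.(2022)]{simon}
J.~B. Simon, S.~Anand, and M.~R. DeWeese. Reverse engineering the neural tangent kernel. \emph{ICML}, 2022. arXiv:2106.03186.

\bibitem[Voigtlaender(2017)]{voigtlaender}
F.~Voigtlaender. A general version of Price's theorem. arXiv:1710.03576, 2017.

\end{thebibliography}

\appendix
\section*{Supplementary Material}

Neither section below is used in Section~\ref{sec:analysis}.

\section{First and Last Layers of a Deep Network}

Consider a fully connected network without biases, with layers $0,\dots,L-1$ and $L\ge2$. Put $\Sigma_0(u)=u$ and $q_\ell=\Sigma_\ell(1)$, and define
\[
\Sigma_{\ell+1}(u)=\E[\sigma(S)\sigma(T)],\qquad
\dot\Sigma_{\ell+1}(u)=\E[\sigma'(S)\sigma'(T)],
\]
where $S,T$ are centred and jointly Gaussian with variances $q_\ell$ and covariance $\Sigma_\ell(u)$. The layer kernels are the terms obtained by unrolling the NTK recursion of \citet{jacot}; see also \citet{han}:
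\[
\kappa^{(\ell)}=\Sigma_\ell\prod_{j=\ell+1}^{L-1}\dot\Sigma_j .
\]
Assume that $\sigma$ is nonconstant and locally absolutely continuous, and that $\sigma,\sigma'$ are square integrable under $\mathcal N(0,q_\ell)$ for $0\le\ell\le L-2$.

By induction, $q_\ell>0$ and $|\Sigma_\ell(u)|<q_\ell$ for $|u|<1$. Indeed, $(S,T)$ then has a positive density, so $\Sigma_{\ell+1}(u)=\pm q_{\ell+1}$ would force $\sigma(s)=\pm\sigma(t)$, with that sign, for all $s,t$. We may therefore apply \eqref{eq:price} to $\sigma(\sqrt{q_\ell}\,\cdot)$ at the correlation $\Sigma_\ell(u)/q_\ell$. The chain rule gives $\Sigma_{\ell+1}'=\dot\Sigma_{\ell+1}\Sigma_\ell'$. With the bounded function $\Pi=\prod_{j=1}^{L-1}\dot\Sigma_j$, it follows that
\[
(\kappa^{(L-1)})'=\Pi,\qquad \kappa^{(0)}=u\,\Pi .
\]

On any finite set of inputs, $\Sigma_j$ and $\dot\Sigma_j$ are inductively the second-moment matrices of $\sigma(G)$ and $\sigma'(G)$, where $G$ is a centred Gaussian vector with covariance $\Sigma_{j-1}$. By the Schur product theorem, the Gram matrices of $\Pi$ are positive semidefinite. Evaluate their quadratic form on the values of a real harmonic at $n$ independent uniform points, take expectations, divide by $n^2$, and let $n\to\infty$. This gives $\lambda_{k+1}(\Pi)\ge0$, and Lemma~\ref{lem:circle} yields:

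\begin{cor}
Under the assumptions of this section, for every $k\ge0$,
\[
\lambda_k(\kappa^{(0)})=k\,\lambda_k(\kappa^{(L-1)})+\lambda_{k+1}(\Pi)\ \ge\ k\,\lambda_k(\kappa^{(L-1)}).
\]
\end{cor}

\section{Finite Training Data}

Theorem~1 of \citet{dandi} is a separate application of Hoeffding's inequality, which transfers a ratio of decrements to finite samples. Its printed constant also needs correcting: the bound shrinks when both kernels are multiplied by a large number, while the error does not change. Their method gives the following version.

Suppose $|\kappa^{(0)}|\le A$, $|\kappa^{(1)}|\le B$ and $|g|\le C$. Assume $D^{(1)}(g)>0$ and put $R=D^{(0)}(g)/D^{(1)}(g)$. Let $\phi_\ell(y)=g(y)\,\E_x[\kappa^{(\ell)}(\ip xy)g(x)]$, and let $\bar\phi_\ell$ be its average over $n$ independent uniform points.

Hoeffding's inequality says that an average of $n$ independent variables in $[-M,M]$ deviates from its mean by more than $M\tau$ with probability at most $2e^{-n\tau^2/2}$. For $0<\delta<1$, take $\tau=\sqrt{2\log(4/\delta)/n}$. Apply the inequality to $\phi_1$, which has mean $D^{(1)}(g)$, and to $\phi_0-R\phi_1$, which has mean zero. If $2BC^2\tau\le D^{(1)}(g)$, then with probability at least $1-\delta$,
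\[
\Big|\frac{\bar\phi_0}{\bar\phi_1}-R\Big|
=\frac{|\bar\phi_0-R\bar\phi_1|}{\bar\phi_1}
\le\frac{2(A+RB)C^2\,\tau}{D^{(1)}(g)} .
\]
The argument applies unchanged to any two layers of a deep network.

\end{document}
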